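# A short proof that merging two states can mislead MDL

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we give a short proof of a theorem of Adriaans and Jacobs [2006] on the Minimum Description Length (MDL) principle in DFA induction. The proof merges two leaves of a complete binary tree, by a merge that takes $k$ bits to specify once the automaton is given. We show that:

- The merge preserves the language and shortens the two-part code, yet it turns a typical data set into a maximally atypical one.
- As the data set varies, the change in randomness deficiency ranges over the whole band from $-k$ to $k$, with constant precision.
- No algorithm recognizes such violations or approximates their size.

The ingredients are an automaton of maximal complexity, an exclusive-or and a sliding window. If the merge is measured by its unconditional complexity, the band is filled up to a margin of $K(k)+O(1)$ bits. We prove that no construction can make this margin constant.

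## 1 Introduction: MDL and state merging

Many algorithms for learning a deterministic finite automaton (DFA) start with a prefix tree and merge its states one pair at a time. It is tempting to accept a merge whenever it shortens the two-part code of the data. Vereshchagin and Vitányi [2004] proved that, among finite set models of bounded complexity, one with the shortest code fits almost optimally. Adriaans and Vitányi [2009] showed that the fit need not improve on the way to that optimum. Their DFA example uses a computable model code and changes the accepted language.

Theorem 3.6 of Adriaans and Jacobs [2006] concerns merges $\pi_{step}$ that leave the language unchanged. It says that such a merge can shorten the code and worsen the fit, that the effect is not computable, and that the randomness deficiency can fluctuate arbitrarily within $\pm K(\pi_{step})+O(1)$. Theirs is the only earlier argument for this theorem that we know of. It merges two copies of an automaton and compares the index sets and entropies of individual states. In this paper we prove all three assertions without those notions, using only textbook properties of Kolmogorov complexity. Section 3.1 compares the two arguments and shows that our form of the third assertion cannot essentially be strengthened.

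## 2 Two-part codes and goodness of fit

### 2.1 Kolmogorov complexity

We write $K(x|y)$ for the prefix-free complexity of $x$ given $y$ on a fixed optimal universal machine. Logarithms are binary. The $O(1)$ terms do not depend on $k$, the automata or the data.

We use the following elementary facts freely (Li and Vitányi [1997], Chapter 3):

- For each $y$, fewer than $2^j$ objects $x$ have $K(x|y)<j$.
- If $x$ lies in a list of $s$ objects computed from $y$, then $K(x|y)\le\log s+O(1)$. For numbers, $K(k)=O(\log k)$.
- Programs can be composed: $K(x|z)\le K(y|z)+K(x|y)+O(1)$ and $K(x,y)\le K(x)+K(y|x)+O(1)$.

We also use, once, the symmetry of information of Levin, Gács and Chaitin (ibid., Section 3.9):

$$K(x,y)=K(x)+K(y|x,K(x))+O(1). \tag{1}$$

### 2.2 Randomness deficiency

As in the theorem of Adriaans and Jacobs, a model is an automaton $M$, and not just its language $L(M)$. Let $D\subseteq L(M)$ be a data set, with $d=|D|$ and $m=|L(M)|$. For an infinite language, $m$ counts an initial segment that depends only on the language and on $D$. The *randomness deficiency* and the *length of the two-part code* are

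$$\delta(D|M,d)=\log\binom md-K(D|M,d),\qquad \Lambda(M,d)=\log\binom md+K(M).$$

**Definition 2.1** *A step from $M_0$ to $M_1$* violates the MDL-step-conditions *for $D$ if $\Lambda(M_1,d)\le\Lambda(M_0,d)$ although the change in deficiency*

$$\Delta(D)=\delta(D|M_1,d)-\delta(D|M_0,d)$$

*is positive.*

When $L(M_0)=L(M_1)$ the binomial terms cancel:

$$\Lambda(M_1,d)-\Lambda(M_0,d)=K(M_1)-K(M_0),\qquad \Delta(D)=K(D|M_0,d)-K(D|M_1,d). \tag{2}$$

Composing programs then gives

$$-K(M_0|M_1)-O(1)\le\Delta(D)\le K(M_1|M_0)+O(1). \tag{3}$$

## 3 Merging two leaves of a prefix tree

Our automata have alphabet $\{0,1\}$, and all their states are reachable. Each state is named by the first word that reaches it, in length-lexicographic order, so state names carry no extra information. A partition $\pi$ of the states is coded by listing its blocks of size at least two. The *quotient* $M/\pi$ identifies the states within each block.

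**Definition 3.1** *Let $W=\{0,1\}^k$ and $m=2^k$. Let $A$ be the prefix tree acceptor of $W$: its states are the words of length at most $k$, it starts in the empty word, the letter $a$ leads from an inner state $v$ to $va$, and the leaves accept. For $0^k\in T\subseteq W$, let $A_T$ be the quotient of $A$ in which the leaves in $T$ form one state.*

Each $A_T$ is a DFA with language $W$. (A rejecting sink may be added to make it complete.) We can recover $k$ and $T$ from $A_T$, since $T$ consists of the words that reach the same state as $0^k$.

For $u\in W\setminus T$ write $T+u=T\cup\{u\}$, and let $\pi_u$ merge the two states $0^k$ and $u$. Then $A_T/\pi_u=A_{T+u}$. We look for a merge that lowers the complexity and whose leaf $u$ is hard to guess both before and after the merge.

**Lemma 3.2** *For every large $k$ there is a set $T$ for which at least $m/8$ words $u\in W\setminus T$ satisfy*

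$$K(A_{T+u})<K(A_T),\qquad K(u|A_T)=k+O(1),\qquad K(u|A_{T+u})=k+O(1).$$

Proof: Among the sets $T$ that maximize $K(A_T)$, take a largest one. The first inequality then holds for every $u\in W\setminus T$.

There are $2^{m-1}$ automata to choose from, so $K(A_T)\ge m-1$. The number of subsets of $W$ with at most $m/4$ elements is at most $\sum_j\binom mj2^{m/4-j}=2^{m/4}(3/2)^m<2^{0.9m}$. If $W\setminus T$ were one of them, we would have $K(A_T)\le0.9m+O(\log k)$. Hence $|W\setminus T|>m/4$, and at least $m/8$ words $u\in W\setminus T$ have $K(u|A_T,K(A_T))\ge k-3$.

Take such a $u$, and let $M$ be either $A_T$ or $A_{T+u}$. The pair $(A_T,u)$ is computable from $(M,u)$, so by (1)

$$K(A_T)+k-O(1)\le K(A_T,u)\le K(M)+K(u|M)+O(1).$$

Since $K(M)\le K(A_T)$, we get $K(u|M)\ge k-O(1)$. The matching upper bound holds because $M$ determines $W$.

End of proof.

The following is the theorem of Adriaans and Jacobs with its quantifiers and precision made explicit.

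**Theorem 3.3** *For every large $k$ there are DFAs $A$, $M_0=A/\pi_0$ and $M_1=A/\pi_1=M_0/\pi_{step}$ with $L(M_0)=L(M_1)$, where $\pi_{step}$ merges exactly two states and*

$$K(\pi_{step}|M_0)=k+O(1),\qquad k-O(1)\le K(\pi_{step})\le k+K(k)+O(1), \tag{4}$$

*such that:*

1. *The step violates the MDL-step-conditions for some data set $D$. In fact $\Lambda(M_1,d)<\Lambda(M_0,d)$, while $\delta(D|M_0,d)=O(1)$ and $\delta(D|M_1,d)=k+O(1)$.*
2. *Every $D\subseteq L(M_0)$ has $|\Delta(D)|\le k+O(1)\le K(\pi_{step})+O(1)$. For every $t\in[-k,k]$, some $D\subseteq L(M_0)$ has $\Delta(D)=t+O(1)$.*

*Moreover, when $(M_0,\pi_{step},D)$ ranges over all language-preserving merges of two states and all data sets:*

3. *The set of violating triples is not recursively enumerable, and no algorithm computes $\Delta(D)$ from the triple, even to within $K(\pi_{step})/3$.*

Proof: Take $T$ and any of the words $u$ from Lemma 3.2. Put $M_0=A_T$, $M_1=A_{T+u}$ and $\pi_{step}=\pi_u$. Since $\pi_u$ and $u$ are computable from each other, the lemma gives (4).

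*Part 1.* The code becomes strictly shorter by the lemma and (2). Let $w_0$ be the bitwise exclusive-or of all words in $T$, and $w_1$ that of all words in $T+u$. Then $w_i$ is computable from $M_i$, and $w_0\oplus w_1=u$. So, given $M_i$, the words $w_{1-i}$ and $u$ are computable from each other. For $i=0,1$ this yields

$$K(w_i|M_i)=O(1),\qquad K(w_{1-i}|M_i)=k+O(1). \tag{5}$$

As $\log\binom m1=k$, the data set $D=\{w_1\}$ has the stated deficiencies.

*Part 2.* Each of $M_0,M_1$ is computable from the other and the $k$ bits of $u$, so (3) gives the bound. By (2) and (5), both ends of the band are reached:

$$\Delta(\{w_0\})=-k+O(1),\qquad\Delta(\{w_1\})=k+O(1).$$

Now slide a window of length $k$ along the concatenation $w_0w_1$. It shows words $v_0=w_0,v_1,\dots,v_k=w_1$, all in $W$. Consecutive words are computable from each other with one extra bit, so $|\Delta(\{v_{j+1}\})-\Delta(\{v_j\})|=O(1)$. These values cross the band in bounded steps, and hence pass within $O(1)$ of every $t\in[-k,k]$.

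*Part 3.* It suffices to consider the triples $(A_T,\pi_u,D)$, now with arbitrary $k$, $T$, $u$ and $D\subseteq W$.

Suppose the violations could be enumerated. Given $k$, wait until some $T\subseteq\{0,1\}^k$ has appeared with $2^{k-3}$ different words $u$. For large $k$ this happens, by the lemma and Part 1. This $T$ is computed from $k$, so $K(A_T)=O(\log k)$. A violation implies $K(A_{T+u})\le K(A_T)$, so $2^{k-3}$ different automata have complexity $O(\log k)$. This is impossible for large $k$.

Suppose an algorithm estimated $\Delta$ to within $K(\pi_u)/3$, which is below $0.4k$ for large $k$. Given a large $k$, find the first triple for this $k$ whose estimate is at least $k/2$. There is one by Part 1, and it has $\Delta(D)\ge0.1k$. But this $D$ is computed from $k$, so $\Delta(D)\le K(D|A_T,d)=O(\log k)$. This is again a contradiction.

End of proof.

### 3.1 Discussion

**Sources of the ideas.** The exclusive-or of the elements of a set is the syndrome used by Hamming [1950] to locate one changed bit. Bennett et al. [1998] use an exclusive-or to convert two strings into each other. Obtaining intermediate complexities by small steps is a familiar device; see Romashchenko and Shen [2012] for more elaborate versions. Both arguments in Part 3 follow the usual Berry-paradox proof that $K$ is not computable. That information in a model which is absent from the data separates code length from deficiency is explained in Vereshchagin and Shen [2015].

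**The original construction.** Adriaans and Jacobs take for $M_0$ two copies of a DFA $B$ behind a new start state, and for $M_1$ a single copy. One fixed program converts either automaton into the other. By (3), that pair has $\Delta(D)=O(1)$ for all $B$ and $D$. A different pair is therefore needed to obtain large fluctuations at all.

**The edge of the band.** The $O(1)$ precision in Part 2 is necessary: on a machine whose programs all have even length, $\Delta$ is always even. With this precision, the band is filled completely if the cost of the merge is $K(\pi_{step}|M_0)$, its complexity given the automaton it acts on.

For the unconditional $K(\pi_{step})$, (4) leaves a margin of at most $K(k)+O(1)=O(\log k)$. For any computable, nondecreasing, unbounded $g$, this margin is below $g(k)$ for infinitely many $k$, because the least $k$ with $g(k)\ge j$ has complexity $O(\log j)$. The original statement could be read as claiming a constant margin. That reading is false for every construction, as the next proposition shows. It plays no role in the proof above.

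**Proposition 3.4** *For every $c$ there is a $b$ such that every language-preserving step from a DFA $M_0$ to a DFA $M_0/\pi$ with $K(\pi)\ge b$ has $\Delta(D)\le K(\pi)-c$ for all $D$.*

Proof: We use the standard device of inflating the tail of a convergent series. We also use the coding bound: if $P\ge0$ is computable and $\sum_xP(x|y)\le1$ for all $y$, then $K(x|y)\le-\log P(x|y)+O(1)$ (Li and Vitányi [1997], Section 4.3).

Enumerate the halting programs $p_1,p_2,\dots$ without repetition and put $a_i=2^{-|p_i|}$, so that $\sum_ia_i\le1$. For positive integers $z,r$, let $J$ be the set of $i$ for which the terms $a_j$ with $j$ between $i$ and $z$ inclusive sum to at most $4^{-r}$. This set is decidable given $z,r$. Treating the two sides of $z$ separately gives $\sum_{i\in J}a_i\le2\cdot4^{-r}$. The coding bound for the weights $2^{2r-1}a_i$ therefore yields

$$K(p_i|z,r)\le|p_i|-2r+O(1)\qquad(i\in J).$$

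Fix $r$ and choose $N$ with $\sum_{j\ge N}a_j\le4^{-r}$. Let $p_i$ be a shortest program for $\pi$, and let $z$ be the number of states of $M_0$. Only finitely many $\pi$ allow $i<N$ or $z<N$. So $i\in J$ once $K(\pi)$ is large enough, and then by (3)

$$\Delta(D)\le K(\pi|M_0)+O(1)\le K(\pi)-2r+K(r)+O(1).$$

The constants do not depend on $r$, so a large $r$ proves the claim.

End of proof.

## 4 Conclusions and further work

We have proved the theorem of Adriaans and Jacobs in three moves: 1) starting from an automaton of maximal complexity forces the merge to shorten the code, 2) two exclusive-ors give the extreme data sets, 3) a sliding window gives the values in between. Non-computability follows from the same example.

The result concerns the ideal model code $K(M)$ and specially chosen data. It leaves open how often large violations arise when the data are sampled from a target language and the merges are proposed by a practical learner.
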